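# A Short Proof of the Blended-Dynamics Coherence Bound under Linearized Power Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Machines in a power network tend to respond to a disturbance with nearly the same frequency. Liu, Liu and You quantified this for heterogeneous machines whose nonlinear damping has slope bounded above and away from zero. Their main theorem bounds, under linearized power flows, the distance between the nodal frequencies and a scalar blended dynamics. We give a short, self-contained proof of that theorem, with the same hypotheses, the same decay rate and at most half the limiting bound. Differentiating the swing equation removes the phase angles, and a single differential inequality then gives both parts of the theorem and its steady-state refinement. For sinusoidal power flows, a seven-bus example shows that their companion theorem fails as stated. Our inequality proves a corrected local version, assuming power flow feasibility and slowly varying disturbances.

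## List of Symbols

**Variables**

- $\theta_i,\ \omega_i,\ p_i$: angle, frequency and outgoing power of bus $i$.
- $\bar\omega,\ \omega_b$: center-of-inertia (COI) frequency and blended frequency.

**Parameters**

- $M_i,\ m,\ M_{\min}$: the inertias, their sum and their minimum.
- $f_i,\ \xi_i,\ B_{ij}$: damping functions, disturbances and line weights.
- $\mu,\ L$: lower and upper bounds on damping per unit inertia.
- $\lambda_2$: inertia-weighted algebraic connectivity.
- $C,\ C_{\lim}$: uniform and asymptotic bounds on $|\dot\xi_i|/M_i$.

## 1 Introduction

Coherency allows a group of generators to be modeled as one machine [2], and the accuracy of that model depends on how far the individual frequencies can spread. Paganini and Mallada [3] study the spread for machines with proportional parameters. Min, Pates and Mallada [4] treat heterogeneous linear machines in the frequency domain.

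Liu, Liu and You [1] allow nonlinear damping and persistent disturbances by adapting the blended dynamics of multi-agent systems [5, 6]. Their main result, [1, Theorem 1], shows under linearized flows that the coherence error decays exponentially to a level set by the connectivity and the disturbance variation rate. Theirs is the only earlier proof we know. It reduces the angle coordinates and inverts the reduced Laplacian to construct a moving reference angle. A separate lemma bounds the motion of this reference through an estimate of $\dot\omega_b$. A Lyapunov function in the style of [7] then controls the distance to the reference.

We observe that neither the angles nor a reference for them is needed. The frequencies themselves obey a damped oscillator equation forced by $\dot\xi$, which is exactly the quantity that the theorem assumes to be bounded.

The individual tools are known. Putting accelerations into a Lyapunov function is the idea of Krasovskii's method. Differentiated second-order Kuramoto equations are used, for example, by Zhu and Zhang [8], with uniform inertia, linear damping and constant injections. Shifting a velocity by a small multiple of the position is standard for damped waves [9, Chapter IV]; see also [10]. Comparing the network average with a contracting averaged system comes from [5, 6]. We combine these tools to obtain the following.

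**A short proof under linearized flows.** We prove [1, Theorem 1] under its original hypotheses, using one quadratic identity twice and Young's inequality once. The argument needs no reduced basis, Laplacian inverse, reference angle or estimate of $\dot\omega_b$. It also yields [1, Proposition 2].

**A corrected local result under sinusoidal flows.** We give a counterexample to [1, Theorem 3]. We then prove a bound of the same form under a different feasibility assumption, for small initial energy and slowly varying disturbances.

Sections 2 and 3 fix the notation and the model, and Section 4 constructs the Lyapunov function. Section 5 states the results, Section 6 gives the counterexample, and Section 7 concludes. The main theorem is proved in Appendix A, which is independent of the later appendices.

## 2 Preliminaries

### 2.1 Notations

Let $M=\operatorname{diag}(M_1,\dots,M_N)$ with $M_i>0$, and let $m=\sum_iM_i$. We write $|\cdot|$ for the Euclidean norm and set
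$$\langle a,b\rangle=a^TMb,\qquad \|a\|^2=\langle a,a\rangle .$$
Orthogonality, self-adjointness and matrix inequalities refer to this inner product. Diagonal matrices are self-adjoint. With $\bar a=\sum_iM_ia_i/m$, the map $Pa=a-\bar a\mathbf 1$ is the orthogonal projection onto $\mathbf 1^\perp$. Sums over $\mathcal E$ count each line once, and $\theta_{ij}=\theta_i-\theta_j$.

### 2.2 A Quadratic Identity

If $H$ is self-adjoint and $0\le hI\le H\le LI$, then
$$
\begin{aligned}
-2\langle a,H(a+b)\rangle&=-\langle a,Ha\rangle+\langle b,Hb\rangle-\langle a+b,H(a+b)\rangle\\
&\le -h\|a\|^2+L\|b\|^2 .
\end{aligned}\tag{1}
$$

## 3 Problem Statement

We use the model of [1]. The network is a connected undirected graph with $N\ge2$ buses, line set $\mathcal E$ and weights $B_{ij}>0$. The swing equations are
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=f_i(\omega_i)+\xi_i(t)-p_i(\theta).\tag{2}$$
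Here $f_i(0)=0$, and $\xi$ is continuously differentiable on $(0,\infty)$ with a finite right limit $\xi(0_+)$. Until Section 5.2 the flows are linearized: $p(\theta)=L_B\theta$, where $L_B$ is the weighted Laplacian. The blended dynamics is
$$m\dot\omega_b=\sum_i\big(f_i(\omega_b)+\xi_i(t)\big),\qquad \omega_b(0)=\bar\omega(0).\tag{3}$$
The problem is to bound the *coherence error* $\max_i|\omega_i-\omega_b|$ under the following assumption from [1].

**Assumption 1.** Each $f_i$ is continuously differentiable, and $0<\mu\le -f_i'(s)/M_i\le L$ for all $i$ and all $s\in\mathbb R$.

The vector fields are then globally Lipschitz in the state, so solutions exist for all time. By (2), $\omega$ is twice continuously differentiable for $t>0$, and $\dot\omega(0_+)$ exists.

## 4 Construction of the Lyapunov Function

Put $A=M^{-1}L_B$ and let $\lambda=\lambda_2>0$ be its second-smallest eigenvalue. Then $A$ is self-adjoint, and
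$$A\mathbf 1=0,\qquad \langle a,Aa\rangle\ge\lambda\|Pa\|^2 .\tag{4}$$
Define
$$c=\frac{\mu\lambda}{4(\lambda+4L^2)},\qquad \kappa=\frac{c\lambda}{2L},\qquad \beta=\frac{2m}{\mu c\kappa M_{\min}} .\tag{5}$$
Since $\mu\le L$,
$$c\le\mu/4,\qquad c\le\lambda/(4L),\qquad \kappa\le\lambda .\tag{6}$$

We use the disagreement $x$, the COI error $z$, and the shifted acceleration $w$:
$$x=P\omega,\qquad z=(\bar\omega-\omega_b)\mathbf 1,\qquad w=\dot\omega+cx .$$
The Lyapunov function is
$$V=\|w\|^2+\langle x,Ax\rangle+\kappa\|z\|^2 .\tag{7}$$
The decomposition $\omega-\omega_b\mathbf 1=x+z$ is orthogonal, so (4) and (6) give
$$M_{\min}\max_i|\omega_i-\omega_b|^2\le\|x+z\|^2=\|x\|^2+\|z\|^2\le V/\kappa .\tag{8}$$
By (2), the value $V(0_+)$ is determined by the initial state and $\xi(0_+)$.

## 5 Characterization of Coherence Error

Let
$$C=\max_i\sup_{t>0}\frac{|\dot\xi_i(t)|}{M_i},\qquad C_{\lim}=\max_i\limsup_{t\to\infty}\frac{|\dot\xi_i(t)|}{M_i}.$$

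### 5.1 Results under Linearized Power Flows

**Theorem 1.** *Let Assumption 1 hold and let the flows be linearized. For every initial state, the following hold with the constants (5).*

1. *If $C<\infty$, then for all $t>0$,*
$$\max_i|\omega_i(t)-\omega_b(t)|^2\le\frac{V(0_+)}{\kappa M_{\min}}\,e^{-ct}+\beta C^2 .\tag{9}$$
2. *If $C_{\lim}<\infty$, then*
$$\limsup_{t\to\infty}\max_i|\omega_i(t)-\omega_b(t)|^2\le\beta C_{\lim}^2 .$$

The proof is in Appendix A.

This contains [1, Theorem 1]. That theorem has the same rate $c$ and asserts the existence of a positive coefficient for $e^{-ct}$. In place of $\beta$ it has $K(\lambda_2+4L^2)^2/\lambda_2^3$, where
$$K=\frac{32m(1+L/\mu)^2}{\mu^2M_{\min}} .$$
Since $(1+L/\mu)^2\ge4L/\mu$, our constant satisfies
$$\beta=\frac{64Lm}{\mu^3M_{\min}}\,\frac{(\lambda_2+4L^2)^2}{\lambda_2^3}\le\frac K2\,\frac{(\lambda_2+4L^2)^2}{\lambda_2^3}.$$

**Remark 1.** The proof uses the value of $c$ only through (6). Theorem 1 therefore also holds with the larger rate $c=\min\{\mu/4,\lambda_2/(4L)\}$ and the corresponding $\kappa$ and $\beta$.

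We say that the system *starts from a steady state* if $\omega(0)$ is a multiple of $\mathbf 1$ and $f_i(\omega_i(0))+\xi_i(0_-)=p_i(\theta(0))$ for all $i$. Write $\Delta\xi=\xi(0_+)-\xi(0_-)$. The next statement recovers [1, Proposition 2] with the same transient coefficient.

**Proposition 2.** *In the setting of Theorem 1, suppose that $C<\infty$ and that the system starts from a steady state. Then for all $t>0$,*
$$\max_i|\omega_i(t)-\omega_b(t)|^2\le\alpha^*|\Delta\xi|^2e^{-ct}+\beta C^2,$$
*where*
$$\alpha^*=\frac1{M_{\min}^2\lambda_2}+\frac{16NL^2(\lambda_2+4L^2)}{3\mu^2mM_{\min}\lambda_2^2}.$$

The proof is in Appendix B.

### 5.2 Results under Nonlinear Power Flows

Now let
$$p_i(\theta)=k\sum_{j:\{i,j\}\in\mathcal E}B_{ij}\sin\theta_{ij},\qquad k>0,\tag{10}$$
with $L_B$ and $\lambda_2$ still computed from the weights $B_{ij}$. Theorem 3 of [1] assumes Assumption 1, bounded disturbances, and
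$$\frac{12L\max_iM_i}{\mu m}\sup_t\Big|\sum_i\xi_i\Big|+2\sup_t\max_{\{i,j\}\in\mathcal E}|\xi_i-\xi_j|\le k\lambda_2(L_B)\cos2\rho\tag{11}$$
for some $\rho\in(0,\pi/4)$. Here $\lambda_2(L_B)$ is the second-smallest eigenvalue of $L_B$. For small $C$, that theorem asserts a bound $\alpha e^{-ct}+\beta C^2$ on the squared coherence error, with some positive constants and on a nonempty set of initial states.

Section 6 shows that (11) does not suffice. We replace it with the feasibility property that it was meant to guarantee. Let
$$\mathbb S(\rho)=\{\theta:\ |\theta_{ij}|<\pi/2-\rho\ \text{ for all }\{i,j\}\in\mathcal E\}.$$

**Assumption 2′.** There is $\rho\in(0,\pi/4)$ such that, for each $t>0$, some $\theta^*\in\mathbb S(2\rho)$ satisfies $p(\theta^*)=g(t)$, where
$$g_i=f_i(\omega_b)+\xi_i-M_i\dot\omega_b .$$

For these flows we use (5) and (7) with
$$\lambda=k\lambda_2\sin\rho,\qquad A=M^{-1}\frac{\partial p}{\partial\theta}(\theta),$$
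and we set
$$R=\frac{M_{\min}\lambda\rho^2}{32}\min\Big\{c^2,\ \frac{16\lambda}{(1+2L/\sqrt\kappa)^2}\Big\}.$$

**Theorem 3.** *Let Assumptions 1 and 2′ hold for the flows (10). Suppose that*
$$\theta(0)\in\mathbb S(\rho),\qquad V(0_+)<R,\qquad C^2<\mu cR/(2m).$$
*Then $\theta(t)\in\mathbb S(\rho)$ and (9) holds for all $t>0$. For fixed $\rho$, as $k\to\infty$, the rate $c$ increases strictly to $\mu/4$ and $\beta$ decreases strictly to $0$.*

Feasibility can be checked from the data.

**Lemma 4.** *Let Assumption 1 hold, let $\rho\in(0,\pi/4)$, and put $\Xi=\max_i\sup_{t>0}|\xi_i(t)|/M_i$. Assumption 2′ holds if*
$$\sqrt{2m/M_{\min}}\,\big(\Xi+L\max\{|\omega_b(0)|,\Xi/\mu\}\big)<k\lambda_2\cos2\rho .\tag{12}$$
*If (12) holds with $\omega_b(0)=0$, then a nonempty open set of initial states satisfies (12), $\theta(0)\in\mathbb S(\rho)$ and $V(0_+)<R$.*

Both statements are proved in Appendix C.

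**Remark 2.** For any bounded disturbance and fixed $\omega_b(0)$, condition (12) holds once $k$ is large. We do not claim that our local thresholds contain those computed in [1, Appendix D]. In particular, our threshold for $C$ grows like $\sqrt k$, whereas theirs grows like $k$.

## 6 A Counterexample

Take a path on buses $1,\dots,7$ with the flows (10) and
$$k=1,\qquad M_i=1,\qquad f_i(s)=-s,\qquad \xi_i\equiv0.4\,(4-i).$$
Let $B_{12}=1$, and give the other five lines weight $50$.

We first show that $\lambda_2(L_B)\ge1$. Let $r_{ij}$ be the sum of the reciprocal weights along the path from $i$ to $j$. The line $\{l,l+1\}$ lies on $l(7-l)$ of these paths, so
$$\sum_{i<j}r_{ij}=6+\frac{10+12+12+10+6}{50}=7 .$$
For $y$ with zero sum, Cauchy–Schwarz along each path gives
$$7|y|^2=\sum_{i<j}(y_i-y_j)^2\le\sum_{i<j}r_{ij}\;y^TL_By=7\,y^TL_By .$$
Hence $\lambda_2(L_B)\ge1$.

The left side of (11) equals $0.8$, so (11) holds with $\cos2\rho=0.8$. Moreover $C=0$ and $\omega_b(t)\to0$. Thus [1, Theorem 3] would give $\omega_1(t)\to0$ for some initial state. However,
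$$\dot\omega_1=-\omega_1+1.2-\sin\theta_{12}\ge-\omega_1+0.2,$$
so $\liminf_{t\to\infty}\omega_1(t)\ge0.2$ for every initial state.

The step that fails is the feasibility lemma in [1, Appendix D]. Small differences between neighboring injections can accumulate along a path and overload a line. The results of [1] for linearized flows are unaffected.

## 7 Conclusion

Under linearized flows and Assumption 1, the coherence bound of [1] follows from one energy estimate for the differentiated swing equation. The disturbance variation rate enters as the forcing, and the connectivity enters as the stiffness. The same estimate applies locally to sinusoidal flows when the power flow is feasible with a margin and the disturbances vary slowly.

## References

[1] Yixuan Liu, Yingzhu Liu and Pengcheng You. Coherency analysis in nonlinear heterogeneous power networks: A blended dynamics approach. arXiv:2511.06306, 2025.

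[2] J. H. Chow, editor. *Power System Coherency and Model Reduction*. Springer, 2013.

[3] F. Paganini and E. Mallada. Global analysis of synchronization performance for power systems: Bridging the theory-practice gap. *IEEE Trans. Automat. Control* 65, 2020.

[4] H. Min, R. Pates and E. Mallada. A frequency domain analysis of slow coherency in networked systems. *Automatica*, 2025.

[5] J. Kim, J. Yang, H. Shim, J.-S. Kim and J. H. Seo. Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents. *IEEE Trans. Automat. Control* 61, 2016.

[6] J. G. Lee and H. Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. *Automatica* 117, 2020.

[7] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis and F. Dörfler. Robust decentralized secondary frequency control in power systems: Merits and tradeoffs. *IEEE Trans. Automat. Control* 64, 2019.

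[8] T. Zhu and X. Zhang. Exponential synchronization of the Kuramoto model with inertia and frustration under locally coupled network. arXiv:2404.18487, 2024.

[9] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd edition. Springer, 1997.

[10] A. Haraux and E. Zuazua. Decay estimates for some semilinear damped hyperbolic problems. *Arch. Rational Mech. Anal.* 100, 191–206, 1988.

[11] F. Dörfler and F. Bullo. Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators. *SIAM J. Control Optim.* 50, 2012.

## A Proof of Theorem 1

### A.1 Coordinate Transformation

Let $u=M^{-1}\dot\xi$ and $D=\operatorname{diag}(-f_i'(\omega_i)/M_i)$. Differentiating (2) gives $\ddot\omega=-D\dot\omega-Ax+u$. Since $\dot\omega=w-cx$,
$$\dot x=P(w-cx),\qquad \dot w=-(D-cP)(w-cx)-Ax+u .\tag{13}$$
By Assumption 1, $(\mu-c)I\le D-cP\le LI$.

Next, sum (2) over the buses and subtract (3). The flows and the disturbances cancel, leaving
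$$m(\dot{\bar\omega}-\dot\omega_b)=\sum_i\big(f_i(\omega_i)-f_i(\omega_b)\big)=-\langle\mathbf 1,G(z+x)\rangle .\tag{14}$$
Here $G$ is a diagonal matrix given by the mean value theorem, with $\mu I\le G\le LI$.

### A.2 Lyapunov Function Analysis

We differentiate the three terms of $V$ using (13) and (14). Applying (1) with $H=D-cP$ in the first line and with $H=G$ in the third gives
$$
\begin{aligned}
\tfrac{d}{dt}\|w\|^2&\le-(\mu-c)\|w\|^2+Lc^2\|x\|^2-2\langle w,Ax\rangle+2\langle w,u\rangle,\\
\tfrac{d}{dt}\langle x,Ax\rangle&=2\langle w,Ax\rangle-2c\langle x,Ax\rangle,\\
\tfrac{d}{dt}\|z\|^2&=-2\langle z,G(z+x)\rangle\le-\mu\|z\|^2+L\|x\|^2 .
\end{aligned}
$$
The terms $2\langle w,Ax\rangle$ cancel in $\dot V$. Young's inequality and (4)–(6) give
$$2\langle w,u\rangle\le\tfrac\mu2\|w\|^2+\tfrac2\mu\|u\|^2,\qquad L(c^2+\kappa)\|x\|^2\le\tfrac{3c}4\langle x,Ax\rangle .$$
Since $\mu/2-c\ge c$, we obtain
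$$\dot V\le-cV-\tfrac c4\langle x,Ax\rangle+\tfrac2\mu\|u\|^2 .\tag{15}$$

For part 1, drop the middle term and use $\|u\|^2\le mC^2$. Integration gives
$$V(t)\le V(0_+)e^{-ct}+\frac{2mC^2}{\mu c}\,(1-e^{-ct}),\tag{16}$$
and (8) yields (9).

For part 2, fix $C'>C_{\lim}$. Then $\|u\|^2\le mC'^2$ after some time $T>0$. Integrating from $T$ gives $\limsup_{t\to\infty}V\le2mC'^2/(\mu c)$. Let $C'\downarrow C_{\lim}$ and apply (8). ∎

## B Proof of Proposition 2

At a steady-state start, $x(0)=z(0)=0$ and $w(0_+)=M^{-1}\Delta\xi$. Hence $V(0_+)\le|\Delta\xi|^2/M_{\min}$.

Cauchy–Schwarz sharpens (8) to
$$|\omega_i-\omega_b|^2\le\Big(\frac{\|x\|}{\sqrt{M_{\min}}}+\frac{\|z\|}{\sqrt m}\Big)^2\le\Gamma V,\qquad \Gamma=\frac1{\lambda M_{\min}}+\frac1{\kappa m}.$$
Now insert (16). Since $\kappa\le\lambda/2$ and $m\ge2M_{\min}$, we have $\Gamma\le1/(\kappa M_{\min})$, so the forcing term contributes at most $\beta C^2$. Since $N\ge2$ and $L\ge\mu$,
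$$\frac1\kappa=\frac{8L(\lambda+4L^2)}{\mu\lambda^2}\le\frac{16NL^2(\lambda+4L^2)}{3\mu^2\lambda^2}.$$
Therefore $\Gamma/M_{\min}\le\alpha^*$. ∎

## C Proofs of Theorem 3 and Lemma 4

Both proofs use the elementary bound
$$|a_i-a_j|\le\sqrt{2/M_{\min}}\;\|a\| .\tag{17}$$

### C.1 Proof of Theorem 3

Here $A$ is self-adjoint, with
$$\langle a,Aa\rangle=k\sum_{\mathcal E}B_{ij}\cos\theta_{ij}\,(a_i-a_j)^2 .$$
On the closure of $\mathbb S(\rho)$ we have $\cos\theta_{ij}\ge\sin\rho$, so (4) and (8) hold there. Equations (13) and (14) are unchanged. Thus (15) holds there with the single extra term $\langle x,\dot Ax\rangle$ on its right side.

Suppose that $T>0$ is the first time at which $V=R$ or $\theta\notin\mathbb S(\rho)$. We rule out both possibilities.

*The energy stays below $R$.* On $(0,T]$, every line has $|\tan\theta_{ij}|\le\cot\rho\le1/\rho$. By (17) and the definition of $R$,
$$|x_i-x_j|\le\sqrt{2R/(\lambda M_{\min})}\le\rho c/4 .$$
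Therefore
$$\langle x,\dot Ax\rangle=-k\sum_{\mathcal E}B_{ij}\sin\theta_{ij}\,(x_i-x_j)^3\le\tfrac c4\langle x,Ax\rangle .$$
The middle term of (15) absorbs this, so (16) holds on $(0,T]$. Its right side is a convex combination of two numbers below $R$. Hence $V(T)<R$.

*The angles stay in $\mathbb S(\rho)$.* At time $T$, take $\theta^*$ from Assumption 2′ and put $d=P(\theta-\theta^*)$. By (2),
$$p(\theta)-p(\theta^*)=-M\big(G(x+z)+w-cx-\dot\omega_b\mathbf 1\big).$$
The sine has slope at least $\sin\rho$ between $\theta_{ij}$ and $\theta^*_{ij}$. Using also $\langle d,\mathbf 1\rangle=0$, $c\le L$ and (8), we get
$$
\begin{aligned}
\lambda\|d\|^2&\le d^T\big(p(\theta)-p(\theta^*)\big)=-\langle d,\,G(x+z)+w-cx\rangle\\
&\le\|d\|\,(1+2L/\sqrt\kappa)\sqrt{V(T)} .
\end{aligned}
$$
By (17) and $V(T)<R$, every line has $|\theta_{ij}-\theta^*_{ij}|<\rho$. Thus $\theta(T)\in\mathbb S(\rho)$.

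No such $T$ exists, so (16) and (9) hold for all $t>0$. The dependence on $k$ follows from (5), because $\lambda$ is proportional to $k$. ∎

### C.2 Proof of Lemma 4

Condition (12) is a two-norm feasibility condition of a familiar kind (compare [11]). We prove its sufficiency directly.

By (3), $\omega_b\dot\omega_b\le-\mu\omega_b^2+\Xi|\omega_b|$, so $|\omega_b|\le\max\{|\omega_b(0)|,\Xi/\mu\}$. The vector $M^{-1}g$ is the image under $P$ of the vector with entries $(f_i(\omega_b)+\xi_i)/M_i$. With $\gamma=\pi/2-2\rho$, condition (12) therefore gives
$$\|M^{-1}g\|\le\sqrt m\,(L|\omega_b|+\Xi)<k\lambda_2\sqrt{M_{\min}/2}\,\sin\gamma$$
for every $t>0$, and also at $t=0_+$.

Fix such a time and minimize
$$\Phi(\theta)=-k\sum_{\mathcal E}B_{ij}\cos\theta_{ij}-g^T\theta$$
over the compact set where $P\theta=\theta$ and $|\theta_{ij}|\le\gamma$ on every line.

Suppose that a minimizer has $|\theta_{ij}|=\gamma$ on some line. Then $\|\theta\|\ge\gamma\sqrt{M_{\min}/2}$ by (17). Since $s\sin s\ge s^2\sin\gamma/\gamma$ for $|s|\le\gamma$,
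$$\theta^T\nabla\Phi(\theta)\ge k\lambda_2\frac{\sin\gamma}{\gamma}\|\theta\|^2-\|M^{-1}g\|\,\|\theta\|>0 .$$
Shrinking $\theta$ would then decrease $\Phi$, a contradiction.

A minimizer $\theta^*$ thus lies in $\mathbb S(2\rho)$, and $a^T(p(\theta^*)-g)=0$ for all $a$ in the range of $P$. The same holds for $a=\mathbf 1$, because $p$ and $g$ have zero sum. Hence $p(\theta^*)=g$.

For the last assertion, let $s$ solve $\sum_i(f_i(s)+\xi_i(0_+))=0$. By Assumption 1, $s$ exists and $|s|\le\Xi/\mu$. Take $\omega(0)=s\mathbf 1$, so that (12) holds. Then take $\theta(0)\in\mathbb S(2\rho)$ with $p(\theta(0))=g(0_+)$. This state has $V(0_+)=0$. All three conditions are strict inequalities that depend continuously on the initial state, so they hold in a neighborhood of it. ∎
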